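# Second-Order Asymptotics of LOCC Conversion from Flagged to Regular Mixed Entangled States Based on Conditional Rayleigh-Normal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumagai and Hayashi determined the second-order rate of LOCC conversion between pure entangled states and left mixed states open. We determine this rate when the initial state is a locally flagged mixture of pure states and the target is *regular*. Regular states include every full-rank state whose entanglement cost equals its entanglement of formation, every maximally correlated state with an invertible coefficient matrix, and every flagged mixture. To second order, the entanglement needed for many copies of a regular state is governed by a linear observable, the sum over the copies of a gradient of the entanglement of formation. When the entanglement variances of the two states are not both zero, the rate is a quantile of a new distribution, the conditional Rayleigh-normal distribution, and we identify exactly when it reduces to the Rayleigh-normal distribution. Under the same assumptions, the fidelity at the first-order rate tends to one if and only if the variance per unit of entanglement is conserved and the quantum Fisher information of this observable per unit of entanglement does not increase. Both conditions remain necessary for every regular initial state with non-zero variance.

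**Index Terms.** LOCC conversion, mixed states, entanglement cost, second-order asymptotics, quantum Fisher information, Rayleigh-normal distribution.

## I. Introduction

This paper concerns a Gaussian optimization problem, the entanglement cost, and the conversion of mixed states by local operations and classical communication (LOCC). The optimization problem defines a new family of probability distributions. An inequality on the entanglement cost replaces the Schmidt rank by an additive observable. The central limit theorem for this observable then reduces LOCC conversion to the optimization problem. We describe the three parts in turn.

### A. Contribution to Probability Theory

The Rayleigh-normal distribution of Kumagai and Hayashi [KH17] measures how well one normal distribution can approximate another when mass may only be moved downward. In our problem the initial variable carries a classical flag, and mass may only be moved within each value of the flag. On the target side the flag has to be reproduced by measuring a Gaussian quantum system.

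The optimal value defines the *conditional Rayleigh-normal distribution*. Theorem 2 shows that it agrees with the Rayleigh-normal distribution in exactly three cases. In the other cases it is given by a concave maximization on finitely many bosonic modes, for which we give no closed form.

### B. Contribution to the Theory of Entanglement Cost

The entanglement cost $E_C$ is the regularization of the entanglement of formation $E_F$ [HHT01], and the two can differ [Has09, Sho04]. A formula in terms of $E_F$ therefore needs an assumption already at first order.

We work with the *regular* states of Definition 5. They include all full-rank states with $E_C=E_F$. With no additivity hypothesis, they also include all maximally correlated states with an invertible coefficient matrix and all flagged mixtures of pure states. A regular state $\sigma$ has an observable $H$, which for a full-rank state is the gradient of $E_F$ at $\sigma$.

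Theorem 8 shows that $H$ controls the Schmidt rank. In a pure state of $m$ copies with Schmidt rank $r$, the sum of the $m$ observables $H$ is unlikely to exceed $\ln r$ by much more than $m^{1/3}$. The pure state must lie in the subspace on which $H$ is defined, but it may be arbitrarily entangled across the copies.

Supporting operators of $E_F$ were used to study additivity in [AB04, Sho04], and our construction of $H$ follows their ideas. The proof of Theorem 8 adapts the differentiation argument of Gross [Gro75]. The strong converse for $E_C$ is proved in [Cor26]. The closest second-order result is in [Qub26], which studies the cost of qubit–qudit states and obtains the second-order cost in Bell pairs in the full-rank two-qubit setting. We claim no novelty for the Bell-pair cases treated there.

### C. Contribution to LOCC Conversion

Let $L_n(\rho,\sigma|\tau)$ be the largest number of copies of $\sigma$ that LOCC can produce from $\rho^{\otimes n}$ with fidelity $\tau$. Its expansion up to order $\sqrt n$ was found for pure states in [KH17], where the extension to mixed states was posed as a problem. Related expansions are known in thermodynamics [CTK18] and for pairs of states with a commuting target [LCR+24].

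We take $\rho$ to be a flagged mixture of pure states. Such states have reversible entanglement [VWW04], so the first-order rate is the ratio of the entanglement costs. Each regular state has three parameters: the mean $E$ of $H$, its variance $V$, and one quarter of its quantum Fisher information, $W$. For entangled states with $\rho$ flagged, $\sigma$ regular and $V_\rho+V_\sigma>0$, we prove

$$
L_n(\rho,\sigma|\tau)=\frac{E_\rho}{E_\sigma}\,n+\frac{Z_{\rho,\sigma}^{-1}(1-\tau^2)}{E_\sigma}\sqrt n+o(\sqrt n), \tag{1}
$$

where $Z_{\rho,\sigma}$ is a conditional Rayleigh-normal distribution function.

For pure states, the second-order loss disappears when the ratios $V/E$ agree [KH17, IKH15]. This is called resonance in [KCT19]. Under the assumptions of (1), the loss disappears if and only if

$$
\frac{V_\rho}{E_\rho}=\frac{V_\sigma}{E_\sigma}\qquad\text{and}\qquad\frac{W_\rho}{E_\rho}\ge\frac{W_\sigma}{E_\sigma}. \tag{2}
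$$

The second condition cannot be seen on pure states, for which $W=V$. It gives resonance a direction. To attain it, our protocol uses decompositions of $\sigma^{\otimes m}$ whose members are entangled across the copies.

### D. Outline of This Paper

Section II introduces the new distributions. Section III defines regular states and proves the inequality on the Schmidt rank. Section IV derives (1). Section V treats pure initial states, the criterion (2) and initial states that are not flagged. Section VI concludes. Auxiliary proofs are in the Appendix. Logarithms are natural, and the systems held by the two parties are finite-dimensional.

## II. Conditional Rayleigh-Normal Distribution

### A. Introduction of the Conditional Rayleigh-Normal Distribution

Let $\bar{\mathbb R}=[-\infty,\infty]$. For a point $(u,t)\in\bar{\mathbb R}^2$, we call $u$ the *flag* and $t$ the *level*. For probability measures on $\bar{\mathbb R}^2$, write $a\preceq a'$ if $\int g\,da\le\int g\,da'$ for every continuous $g$ that is non-decreasing in $t$. By Strassen's theorem (see [KKO77]), this holds exactly when $a$ is the image of $a'$ under a Markov kernel that keeps the flag and does not raise the level.

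The fidelity $\mathcal F(a,b)=\int\sqrt{da\,db}$ is jointly concave and does not decrease under Markov kernels. It is the infimum of $\frac12(\int g\,da+\int g^{-1}db)$ over continuous $g>0$, so it is upper semicontinuous under weak convergence.

The *initial data* are numbers $0\le W_1\le V_1$. Let $U\sim\mathcal N(0,V_1-W_1)$ and $N\sim\mathcal N(0,W_1)$ be independent, let $T=U+N$, and let $\nu$ be the law of $(U,T)$.

The *target data* are a finite-dimensional complex Hilbert space $\mathfrak h$, a real subspace $\mathcal L\subset\mathfrak h$, and a vector $h\in\mathfrak h$ with $\operatorname{Im}\langle h,y\rangle=0$ for all $y\in\mathcal L$. Put

$$
V_2=\|h\|^2,\qquad W_2=\operatorname{dist}(h,\mathcal L)^2 .
$$

On the bosonic Fock space over $\mathfrak h$, with vacuum $\Omega$, let $\hat x$ be the sum of the creation and annihilation operators of $x\in\mathfrak h$. Two such fields commute when $\operatorname{Im}\langle x,y\rangle=0$. They are then jointly normal in $\Omega$, with covariance $\langle x,y\rangle$.

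Let $\mathcal M$ be the von Neumann algebra generated by $\{e^{i\hat y}:y\in\mathcal L\}$. It commutes with $\hat h$. For $\mu\in\mathbb R$, let $\mathcal B_\mu$ be the set of laws

$$
b(du,dt)=\langle\Omega|\,M(du)\,\mathbf 1(\mu+\hat h\in dt)\,|\Omega\rangle, \tag{3}
$$

where $M$ is a POVM on $\bar{\mathbb R}$ with values in $\mathcal M$. The level has law $\mathcal N(\mu,V_2)$ under every such $b$.

**Definition 1.** Assume $V_1+V_2>0$. The conditional Rayleigh-normal distribution function is $Z=1-G^2$, where

$$
G(\mu)=\max\{\mathcal F(a,b): a\preceq\nu,\ b\in\mathcal B_\mu\}.
$$

The maximum exists because both constraint sets are weakly compact. For $\mathcal B_\mu$, this follows from the compactness of the positive unital maps $C(\bar{\mathbb R})\to\mathcal M$ in the pointwise weak operator topology.

### B. Properties of the Conditional Rayleigh-Normal Distribution

Let $G_0(\mu)$ be the maximum of $\mathcal F(a,\mathcal N(\mu,V_2))$ over laws $a$ on $\bar{\mathbb R}$ that are stochastically smaller than $\mathcal N(0,V_1)$. With $\Phi$ the standard normal distribution function and $Z_v$ the Rayleigh-normal distribution function of [KH17],

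$$
1-G_0(\mu)^2=\begin{cases}Z_{V_2/V_1}(\mu/\sqrt{V_1})&\text{if }V_1>0,\\ \Phi(\mu/\sqrt{V_2})&\text{if }V_1=0.\end{cases} \tag{4}
$$

For $v>0$, the definition in [KH17] allows only continuously differentiable distribution functions. This does not change the value, as one sees by convolving both laws with a smooth density on $[-\delta,0]$ and letting $\delta\to0$.

We use the following facts from [KH17, Sec. II]. First, $Z_0=\Phi$, and $Z_1(\mu)=1-e^{-\mu^2/4}$ for $\mu\ge0$. Second, let $V_1,V_2>0$. Then $G_0(\mu)$ is attained by a law on $\mathbb R$ with a positive density. If $V_1\ne V_2$, its distribution function agrees with that of $\mathcal N(0,V_1)$ on a half-line but not everywhere. If $V_1=V_2$ and $\mu\ge0$, this law is $\mathcal N(0,V_1)$.

**Theorem 2.** We have $G\le G_0$. Equality holds for all $\mu$ in each of the following cases:

1. $W_1=V_1$;
2. $W_2=0$;
3. $V_1=V_2$ and $W_1\ge W_2$.

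In every other case, $G(\mu)<G_0(\mu)$ for all $\mu$ if $V_1\ne V_2$, and for all $\mu\ge0$ if $V_1=V_2$.

**Proposition 3.** $Z$ is a continuous distribution function, and it takes each value in $(0,1)$ exactly once.

Both statements are proved in Appendix A.

## III. Mixed Entangled States: Non-Asymptotic Setting

### A. LOCC Conversion

With $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, define

$$
F_{n,m}(\rho\to\sigma)=\sup_{\Lambda:\ \mathrm{LOCC}}F(\Lambda(\rho^{\otimes n}),\sigma^{\otimes m}),\qquad L_n(\rho,\sigma|\tau)=\max\{m:F_{n,m}\ge\tau\}.
$$

Discarding copies shows that $F_{n,m}$ is non-increasing in $m$.

For a bipartite vector $\chi$, not necessarily normalized, let $s_1(\chi)\ge s_2(\chi)\ge\cdots$ be its Schmidt coefficients. The quantity $\Delta_r(\chi)=\sum_{i>r}s_i(\chi)^2$ is the squared distance from $\chi$ to the vectors of Schmidt rank at most $r$.

**Proposition 4** (Jonathan and Plenio [JP99]). Let $\|\psi\|=1$ and $\sum_k\|\chi_k\|^2=1$. LOCC can turn $\psi$ into the states $\chi_k/\|\chi_k\|$ with probabilities $\|\chi_k\|^2$ if and only if

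$$
\sum_k\Delta_r(\chi_k)\le\Delta_r(\psi)\quad\text{for all }r\ge1. \tag{5}
$$

Inequality (5) also holds for $\chi_k=\Lambda_k\psi$ whenever the $\Lambda_k$ are product Kraus operators of a channel [GG08]. Indeed, if $\psi'$ is the best rank-$r$ approximation of $\psi$, then $\Delta_r(\Lambda_k\psi)\le\|\Lambda_k(\psi-\psi')\|^2$.

A state is *flagged* if it has the form $\rho=\sum_xp_x|\psi_x\rangle\langle\psi_x|$ with $\psi_x\in A_x\otimes B_x$, where the subspaces $A_x$ are mutually orthogonal and so are the $B_x$. Both parties can read $x$ without disturbing the state. Pure states are flagged.

### B. Regular States

For a unit vector $\psi\in A\otimes B$ with reduced state $\psi_A$, let $K_\psi=-\ln\psi_A\otimes1$, taken to be zero on the kernel of $\psi_A$. The entanglement entropy is $S(\psi)=\langle\psi|K_\psi|\psi\rangle$. The entanglement of formation $E_F(\sigma)$ is the minimum of $\sum_kq_kS(\psi_k)$ over finite decompositions $\sigma=\sum_kq_k|\psi_k\rangle\langle\psi_k|$ with $q_k>0$. By [HHT01] and subadditivity, $E_C(\sigma)=\inf_mE_F(\sigma^{\otimes m})/m$.

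Throughout, $\mathcal T$ is either $A\otimes B$ or a maximally correlated subspace $\operatorname{span}\{|i\rangle|i\rangle\}$, formed from an orthonormal family on each side. For an operator $X$ on one copy, $X^{(m)}=X_1+\dots+X_m$ is its sum over $m$ copies.

**Definition 5.** A state $\sigma$ is *regular* if, for some such $\mathcal T$ containing its support, there is a Hermitian operator $H$ on $\mathcal T$ with $\operatorname{tr}\sigma H=E_F(\sigma)$ and

$$
S(\psi)\ge\langle\psi|H^{(m)}|\psi\rangle\quad\text{for all }m\text{ and all unit }\psi\in\mathcal T^{\otimes m}. \tag{6}
$$

We extend $H$ by zero to $A\otimes B$.

**Lemma 6.** Let $H$ be Hermitian on $\mathcal T$, and suppose that $D(\psi)=S(\psi)-\langle\psi|H|\psi\rangle$ is non-negative on the unit sphere of $\mathcal T$. Then $D$ is continuously differentiable, and $D(\psi)=0$ implies $H\psi=K_\psi\psi$.

*Proof.* The function $S$ is the sum of the even $C^1$ function $-s^2\ln s^2$ over the singular values of $\psi$. Hence it is $C^1$, with differential $2\operatorname{Re}\langle(K_\psi-1)\psi,\cdot\rangle$. We have $K_\psi\psi\in\mathcal T$ for both kinds of $\mathcal T$. At a minimum on the sphere, $(K_\psi-H)\psi$ is therefore a multiple of $\psi$. The multiple is $D(\psi)=0$. ∎

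**Proposition 7.** The following states are regular:

1. every full-rank state on $A\otimes B$ with $E_C(\sigma)=E_F(\sigma)$;
2. every state $\sum_{i,j}c_{ij}|ii\rangle\langle jj|$ with $(c_{ij})$ invertible;
3. every flagged state.

The proof is in Appendix B. In the first case, additivity is assumed only for the copies of the single state $\sigma$.

Let $\sigma$ be regular. Let $\Psi\in A\otimes B\otimes R$ be a purification with $\dim R=\operatorname{rank}\sigma$. Define

$$
E_\sigma=\operatorname{tr}\sigma H,\qquad V_\sigma=\|(H-E_\sigma)\Psi\|^2,\qquad W_\sigma=\min_{Y=Y^*\text{ on }R}\|(H-Y)\Psi\|^2 .
$$

Every vector $\psi_k$ of an optimal decomposition has $D(\psi_k)=0$, so

$$
H\psi_k=K_{\psi_k}\psi_k . \tag{7}
$$

These vectors span the support of $\sigma$. Thus $H\Psi$, and with it $V_\sigma$ and $W_\sigma$, does not depend on the choice of $H$.

In an eigenbasis of $\sigma$ with eigenvalues $\lambda_i$, minimizing entry by entry gives

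$$
W_\sigma=\frac12\sum_{\lambda_i+\lambda_j>0}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}|H_{ij}|^2 . \tag{8}
$$

This is one quarter of the quantum Fisher information. Its expression as a minimal variance of a purification is known; see [Mar22], where it determines the cost of coherence.

For a flagged state $\rho$, (7) shows that $W_\rho$ is the average over $x$ of the variance of $K_{\psi_x}$ in $\psi_x$. The remainder $V_\rho-W_\rho$ is the variance of $S(\psi_x)$ under $p$.

### C. Tail Inequality for the Schmidt Rank

Write $H=\sum_\alpha A_\alpha\otimes B_\alpha$ and put $\kappa=\sum_\alpha\|A_\alpha\|\|B_\alpha\|$.

**Theorem 8.** Suppose that $H$ satisfies (6). For every unit vector $\psi\in\mathcal T^{\otimes m}$ of Schmidt rank at most $r$, every $t>0$ and every $0<s<1/2$,

$$
\big\|\mathbf 1(H^{(m)}>\ln r+t)\,\psi\big\|^2\le\exp\!\Big(-2st+\frac{16}{3}\kappa ms^3\Big). \tag{9}
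$$

*Proof.* Let $\|\cdot\|_p$ be the $\ell^p$ norm of the Schmidt coefficients. For $0\le\theta\le s$, put

$$
\xi=e^{\theta H^{(m)}}\psi,\qquad z=s-\theta,\qquad 1/p=1/2+z .
$$

Write the Schmidt decomposition as $\xi=\|\xi\|_p\sum_j\omega_j^{1/p}|a_j\rangle|b_j\rangle$, where $\omega$ is a positive probability vector. For complex $w$, let $\chi_w=\sum_j\omega_j^{1/2+w}|a_j\rangle|b_j\rangle$. The vector $\chi_0$ is a unit vector of $\mathcal T^{\otimes m}$.

For $1<p<\infty$, the function $\ln\|\xi\|_p$ is continuously differentiable in $(\xi,p)$. Its differential in $\xi$ is $\operatorname{Re}\langle\chi_{-z},\cdot\rangle/\|\xi\|_p$, and its derivative in $1/p$ is $S(\chi_0)$. With (6), this gives

$$
\frac{d}{d\theta}\ln\|\xi\|_p=\operatorname{Re}\langle\chi_{-z}|H^{(m)}|\chi_z\rangle-S(\chi_0)\le\sum_{i=1}^m\big(\operatorname{Re}f_i(z)-f_i(0)\big),
$$

where $f_i(w)=\langle\chi_{-\bar w}|H_i|\chi_w\rangle$ is an entire function.

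For $|\operatorname{Re}w|\le1/2$, the vectors $\chi_w$ and $\chi_{-\bar w}$ have norm one in mutually dual Schatten norms. Hölder's inequality, applied to each term $A_\alpha\otimes B_\alpha$, gives $|f_i(w)|\le\kappa$.

For real $z$ we have $\overline{f_i(z)}=f_i(-z)$. Hence $\operatorname{Re}f_i(z)-f_i(0)$ is the value at $z$ of

$$
\tfrac12\big(f_i(w)+f_i(-w)\big)-f_i(0).
$$

This function vanishes to second order at $0$ and is bounded by $2\kappa$ on $|w|\le1/2$. By the Schwarz lemma, its modulus at $z$ is at most $8\kappa z^2$.

Integrating over $\theta$, we obtain

$$
\|e^{sH^{(m)}}\psi\|_2\le e^{8\kappa ms^3/3}\,\|\psi\|_{(1/2+s)^{-1}}\le e^{8\kappa ms^3/3}\,r^s .
$$

Markov's inequality now gives (9). ∎

## IV. Mixed Entangled States: Asymptotic Setting

### A. Asymptotic Expansion Formula

Let $\rho$ and $\sigma$ be regular and entangled, and put $\gamma=E_\rho/E_\sigma$. We use Definition 1 with the data

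$$
(V_1,W_1)=(V_\rho,W_\rho),\qquad\mathfrak h=\Psi^\perp,\qquad h=\sqrt\gamma\,(H-E_\sigma)\Psi,
$$
$$
\mathcal L=\{Y\Psi:\ Y=Y^*\text{ acts on }R,\ \langle\Psi|Y|\Psi\rangle=0\},
$$

where $H$ and $\Psi$ belong to $\sigma$. Thus $V_2=\gamma V_\sigma$ and $W_2=\gamma W_\sigma$. We write $G_{\rho,\sigma}$ and $Z_{\rho,\sigma}$ for the resulting functions.

**Theorem 9.** Let $\rho$ be flagged and $\sigma$ regular. Assume that both are entangled and that $V_\rho+V_\sigma>0$. If $n,m\to\infty$ with

$$
(mE_\sigma-nE_\rho)/\sqrt n\to\mu\in\mathbb R, \tag{10}
$$

then $F_{n,m}(\rho\to\sigma)\to G_{\rho,\sigma}(\mu)$. Consequently, (1) holds for every $\tau\in(0,1)$.

The second statement follows from the first, from Proposition 3 and from the monotonicity of $F_{n,m}$ in $m$. The rest of this section proves the first statement. We assume (10) and put

$$
T_n=(H^{(m)}-nE_\rho)/\sqrt n .
$$

### B. Limits of Tail Probabilities and Measurements

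Let $X_1,\dots,X_l$ be Hermitian operators on $ABR$ with mean zero in $\Psi$, and let $x_j=X_j\Psi$. A second-order Taylor expansion on one copy gives the quantum central limit theorem

$$
\Big\langle\Psi^{\otimes m}\Big|\prod_je^{iX_j^{(m)}/\sqrt m}\Big|\Psi^{\otimes m}\Big\rangle\to\Big\langle\Omega\Big|\prod_je^{i\hat x_j}\Big|\Omega\Big\rangle. \tag{11}
$$

Our use of this limit for measurements follows the idea of quantum local asymptotic normality [KG09].

For a string of flags $\mathbf x=(x_1,\dots,x_n)$, let $\psi_{\mathbf x}=\bigotimes_j\psi_{x_j}$ and $u(\mathbf x)=(S(\psi_{\mathbf x})-nE_\rho)/\sqrt n$. Call $\mathbf x$ *typical* if its empirical distribution is within $n^{-1/4}$ of $p$. The next three lemmas are proved in Appendix C.

**Lemma 10.** Draw an index $i$ with probability $s_i(\psi_{\mathbf x})^2$. The law of $(\ln i-S(\psi_{\mathbf x}))/\sqrt n$ converges to $\mathcal N(0,W_\rho)$, uniformly over typical $\mathbf x$. If $\mathbf x$ is drawn from $p^n$, the law $\nu_n$ of $\big(u(\mathbf x),(\ln i-nE_\rho)/\sqrt n\big)$ converges to $\nu$.

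**Lemma 11.** In the state $\Psi^{\otimes m}$, measure $T_n$ together with any POVM on $R^{\otimes m}$ with outcomes in $\bar{\mathbb R}$. Every weak limit of the joint laws belongs to $\mathcal B_\mu$.

Fix an optimal decomposition $\{q_k,\psi_k\}$ of $\sigma$. There are vectors $e_k\in R$ with $\sum_k|e_k\rangle\langle e_k|=1$ and $\langle e_k|\Psi\rangle=\sqrt{q_k}\,\psi_k$. Let $e_{\mathbf k}$ denote their $m$-fold tensor products.

A *Weyl polynomial* is a finite sum $C=\sum_\alpha c_\alpha e^{i\hat y_\alpha}$ with $y_\alpha=Y_\alpha\Psi\in\mathcal L$. Its version on $R^{\otimes m}$ is $C_m=\sum_\alpha c_\alpha e^{iY_\alpha^{(m)}/\sqrt m}$.

**Lemma 12.** Let $C$ be a Weyl polynomial and $\varphi_{\mathbf k}=\langle e_{\mathbf k}|C_m|\Psi^{\otimes m}\rangle$. Let $I$ be a bounded interval with right endpoint $t$, and supp$\vphantom{.}$ose that neither endpoint equals $\mu$. Then

$$
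\sum_{\mathbf k}\|\mathbf 1_I(T_n)\varphi_{\mathbf k}\|^2\to\|\mathbf 1_I(\mu+\hat h)C\Omega\|^2 .
$$

Moreover, there are vectors $\eta_{\mathbf k}$ of Schmidt rank $O(e^{nE_\rho+t\sqrt n})$, uniformly in $\mathbf k$, with $\sum_{\mathbf k}\|\eta_{\mathbf k}-\mathbf 1_I(T_n)\varphi_{\mathbf k}\|^2\to0$.

### C. Direct Part

*Sketch of proof.* We approximate an optimal POVM by Weyl polynomials. They split $\sigma^{\otimes m}$ into one part for each range of the initial flag. Lemma 12 divides each part into pieces of known Schmidt rank. We reweight these pieces and prepare them by Proposition 4.

*Detailed proof.* Fix $\delta>0$ and $\epsilon\in(0,1)$. Take a maximizing pair for $G(\mu+4\delta)$ and lower all levels by $4\delta$. This gives a law $b\in\mathcal B_\mu$, defined by a POVM $M$, and a law $a$ with

$$
a\preceq\operatorname{law}(U,T-4\delta),\qquad\mathcal F(a,b)=G(\mu+4\delta).
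$$

Partition a large bounded interval of flags into intervals $J_j$, and a large bounded interval of levels into intervals $I_1<I_2<\cdots$. There are finitely many of each, all of length at most $\delta$. No $J_j$ has the endpoint $0$, and no $I_l$ has the endpoint $\mu$. Put

$$
u_j=\inf J_j,\quad t_l=\sup I_l,\quad p_j=\Pr(U\in J_j),\quad a_{jl}=a(J_j\times I_l),
$$

and discard every $j$ with $p_j=0$. The omitted flags have small mass under $a$, and the omitted levels have small mass under $b$. We may therefore assume

$$
\sum_{j,l}\sqrt{a_{jl}\,b(J_j\times I_l)}>G(\mu+4\delta)-\epsilon .
$$

*Decomposition of the target.* Apply the Kaplansky density theorem to the column $(M(J_j)^{1/2})_j$. It gives Weyl polynomials $C_j$ with $\sum_jC_j^*C_j\le1$ such that the numbers $b_{jl}=\|\mathbf 1_{I_l}(\mu+\hat h)C_j\Omega\|^2$ satisfy

$$
\sum_{j,l}\sqrt{a_{jl}b_{jl}}>G(\mu+4\delta)-\epsilon. \tag{12}
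$$

Let $\varphi_{j\mathbf k}$ and $\eta_{jl\mathbf k}$ be the vectors of Lemma 12 for $C_j$ and $I_l$.

The operators $Q_m=\sum_jC_{j,m}^*C_{j,m}$ are uniformly bounded. By (11), their moments in $\Psi^{\otimes m}$ converge to those of a law on $[0,1]$. Replacing $C_{j,m}$ by $C_{j,m}\max(Q_m,1)^{-1/2}$ thus gives vectors $\varphi'_{j\mathbf k}$ with

$$
\sum_{j,\mathbf k}\|\varphi'_{j\mathbf k}-\varphi_{j\mathbf k}\|^2\to0,\qquad\sum_{j,\mathbf k}|\varphi'_{j\mathbf k}\rangle\langle\varphi'_{j\mathbf k}|\le\sigma^{\otimes m}. \tag{13}
$$

*The protocol.* Define

$$
\chi_{j\mathbf k}=\sum_lc_{jl}\eta_{jl\mathbf k},\qquad c_{jl}=\sqrt{\frac{(1-\epsilon)a_{jl}}{p_jb_{jl}}},
$$

with $c_{jl}=0$ if $b_{jl}=0$. For large $n$ we have $\sum_{\mathbf k}\|\chi_{j\mathbf k}\|^2<1$, and we complete the ensemble with a product state. The parties read $\mathbf x$. If it is typical and $u(\mathbf x)\in J_j$, they prepare the $j$-th ensemble. Otherwise they prepare a product state.

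We verify (5). Put $r_0=0$ and $r_l=\lfloor e^{nE_\rho+(t_l+\delta)\sqrt n}\rfloor$. For large $n$, the first $l$ terms of $\chi_{j\mathbf k}$ have total rank at most $r_l$. Hence, for $r_{l-1}\le r<r_l$,

$$
\sum_{\mathbf k}\Delta_r(\chi_{j\mathbf k})\le\sum_{\mathbf k}\Big\|\sum_{l'\ge l}c_{jl'}\eta_{jl'\mathbf k}\Big\|^2\le(1-\epsilon)\alpha_{jl}+o(1),
$$

where $\alpha_{jl}=\sum_{l'\ge l}a_{jl'}/p_j$. The left side is exactly zero if $\alpha_{jl}=0$, and also if $r$ is at least the last $r_l$.

The constraint on $a$ gives $\alpha_{jl}\le\Pr(u_j+N\ge t_l+2\delta)$. On the other hand, Lemma 10 gives

$$
\Delta_r(\psi_{\mathbf x})\ge\Delta_{r_l}(\psi_{\mathbf x})\ge\Pr(u_j+N>t_l+\delta)-o(1)\ge\alpha_{jl}-o(1).
$$

Thus (5) holds for all $r$ once $n$ is large.

*The fidelity.* The $j$-th ensemble is used with probability $p_j+o(1)$. The fidelity of positive operators is monotone and superadditive, so (13) and Lemma 12 give

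$$
\liminf F_{n,m}\ge\lim\sum_{j,\mathbf k}\sqrt{p_j}\operatorname{Re}\langle\chi_{j\mathbf k}|\varphi_{j\mathbf k}\rangle=\sqrt{1-\epsilon}\sum_{j,l}\sqrt{a_{jl}b_{jl}} .
$$

By (12) and the continuity of $G$, letting $\epsilon,\delta\to0$ yields $\liminf F_{n,m}\ge G(\mu)$. ∎

### D. Converse Part

*Sketch of proof.* Uhlmann's theorem matches the branches of any protocol with a measurement on the purification of the target. Inequality (5) bounds the levels of the branches from above. Theorem 8 bounds the levels of the matching target vectors from below by $T_n$.

*Detailed proof.* Take any sequence of LOCC channels. Each has finitely many product Kraus operators $\Lambda_k$. For $\omega=(\mathbf x,k)$, put

$$
\chi_\omega=\sqrt{p^n(\mathbf x)}\,\Lambda_k\psi_{\mathbf x},\qquad u_\omega=u(\mathbf x).
$$

We add zero vectors to this family if necessary. By Uhlmann's theorem, there is a rank-one POVM $\{|f_\omega\rangle\langle f_\omega|\}$ on $R^{\otimes m}$ such that the fidelity of the protocol is $\sum_\omega\langle\chi_\omega|\varphi_\omega\rangle$, where $\varphi_\omega=\langle f_\omega|\Psi^{\otimes m}\rangle\in\mathcal T^{\otimes m}$.

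We define three probability measures on $\bar{\mathbb R}^2$.

- The measure $a_n$ puts mass $s_i(\chi_\omega)^2$ at $(u_\omega,(\ln i-nE_\rho)/\sqrt n)$ for each $\omega$ and $i$.
- The measure $\beta_n$ is defined in the same way from $\varphi_\omega$.
- The measure $b_n$ is the joint law of $u_\omega$ and $T_n$ in the state $\Psi^{\otimes m}$.

By von Neumann's trace inequality and the Cauchy–Schwarz inequality, the fidelity of the protocol is at most $\mathcal F(a_n,\beta_n)$. Applying (5) for each $\mathbf x$ gives $a_n\preceq\nu_n$.

Next we compare $\beta_n$ with $b_n$. Let $\varphi\in\mathcal T^{\otimes m}$ be non-zero, and let $\psi\in\mathcal T^{\otimes m}$ be its normalized truncation to the $r$ largest Schmidt terms. Theorem 8 with $s=n^{-1/3}$ and $t=n^{2/5}$ gives

$$
\|\mathbf 1(H^{(m)}>\ln r+n^{2/5})\psi\|\le\epsilon_n,
$$

where $\epsilon_n\to0$ independently of $r$ and $\varphi$. Therefore, for large $n$,

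$$
\sum_{i\le r}s_i(\varphi)^2=|\langle\psi|\varphi\rangle|^2\le\|\mathbf 1(H^{(m)}\le\ln r+n^{2/5})\varphi\|^2+3\epsilon_n\|\varphi\|^2 .
$$

Apply this comparison of distribution functions to every $\varphi_\omega$ and sum. For continuous $g$ that is non-decreasing in $t$, we obtain

$$
\int g\,d\beta_n\ge\int g(u,t-n^{-1/10})\,db_n-6\epsilon_n\|g\|_\infty . \tag{14}
$$

Pass to a subsequence along which the fidelity tends to its upper limit and $(a_n,\beta_n,b_n)\to(a,\beta,b)$. Lemma 10 gives $a\preceq\nu$, Lemma 11 gives $b\in\mathcal B_\mu$, and (14) gives $b\preceq\beta$.

Choose a kernel that keeps the flag, does not raise the level, and maps $\beta$ to $b$. It maps $a$ to some $a'\preceq\nu$. Hence

$$
\limsup\mathcal F(a_n,\beta_n)\le\mathcal F(a,\beta)\le\mathcal F(a',b)\le G(\mu).
$$

This completes the proof of Theorem 9. ∎

**Remark 13.** The converse uses only product Kraus operators. Theorem 9 therefore holds unchanged for separable operations.

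## V. Applications

All states in this section are entangled.

### A. Conversions with a Rayleigh-Normal Limit

Theorems 2 and 9, together with (4) and (8), give the following closed formula.

**Corollary 14.** Let $\rho$ be flagged with $V_\rho>0$, and let $\sigma$ be regular. Suppose that $\rho$ is pure, or that $\sigma$ commutes with its operator $H$. Then, with $v=E_\rho V_\sigma/(E_\sigma V_\rho)$,

$$
L_n(\rho,\sigma|\tau)=\frac{E_\rho}{E_\sigma}n+\frac{\sqrt{V_\rho}}{E_\sigma}Z_v^{-1}(1-\tau^2)\sqrt n+o(\sqrt n).
$$

If instead $\rho$ is a Bell pair and $V_\sigma>0$, the coefficient of $\sqrt n$ is $\sqrt{V_\sigma\ln2/E_\sigma^3}\;\Phi^{-1}(1-\tau^2)$.

### B. Lossless Conversion

Call the conversion from $\rho$ to $\sigma$ *lossless* if $F_{n,\lfloor\gamma n\rfloor}(\rho\to\sigma)\to1$.

**Theorem 15.** Under the assumptions of Theorem 9, the conversion is lossless if and only if (2) holds. If $\sigma$ is also flagged, both directions are lossless if and only if the two states have the same $V/E$ and the same $W/E$.

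*Proof.* The conversion is lossless exactly when $G(0)=1$. We have $G_0(0)=1$ exactly when $\mathcal N(0,V_2)$ is stochastically smaller than $\mathcal N(0,V_1)$, which means $V_1=V_2$. When $V_1=V_2$, cases 1 and 2 of Theorem 2 are contained in case 3. Hence $G(0)=1$ exactly when $V_1=V_2$ and $W_1\ge W_2$. ∎

As an example, let $P_x,P_z$ be the Pauli operators on $\operatorname{span}\{|00\rangle,|11\rangle\}$, and let

$$
\sigma_{c,z}=\tfrac12(1+cP_x+zP_z),\qquad0<c<1,\quad c^2+z^2\le1 .
$$

Let $e(c)$ be the binary entropy of $(1+\sqrt{1-c^2})/2$, which is convex and increasing [Woo98]. The operator $H=e(c)+e'(c)(P_x-c)$ satisfies (6) for one copy, and hence for all copies by Appendix B. Equality holds at the two pure states with Bloch vectors $(c,0,\pm\sqrt{1-c^2})$, and these decompose $\sigma_{c,z}$. Thus

$$
E=e(c),\qquad V=e'(c)^2(1-c^2),\qquad W=e'(c)^2z^2 .
$$

For fixed $c$, all these states have the same cost and the same variance. A flagged state with the matching ratio $V/E$ converts losslessly into $\sigma_{c,z}$ exactly when

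$$
z^2\le(1-c^2)\,W_\rho/V_\rho .
$$

In particular, a flagged mixture of maximally entangled states with this ratio converts losslessly into $\sigma_{c,0}$. It cannot do so by preparing the optimal decomposition with its labels retained, because that flagged state has $W=V$.

### C. Initial States That Are Not Flagged

**Theorem 16.** Let $\rho$ and $\sigma$ be regular, with $V_\rho>0$. Under (10),

$$
\limsup F_{n,m}(\rho\to\sigma)\le G_{\rho,\sigma}(\mu).
$$

In particular, (2) is necessary for lossless conversion.

*Proof.* On entangled pure two-qubit states, $V/E$ takes every value in $[0,\infty)$. By taking a tensor power, we find a pure state $\psi$ with $V_\psi/S(\psi)=W_\rho/E_\rho$ and $S(\psi)>(V_\rho-W_\rho)/E_\rho$.

Let $\rho'$ be the flagged mixture of $\psi$, with weight $q$, and a product state, where $(1-q)S(\psi)=(V_\rho-W_\rho)/E_\rho$. Then $\rho'$ has the same $V/E$ and $W/E$ as $\rho$.

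By Theorems 2 and 9, $\lceil nE_\rho/E_{\rho'}\rceil$ copies of $\rho'$ yield $\rho^{\otimes n}$ with fidelity tending to one. Compose this with any protocol from $\rho$ to $\sigma$, and apply Theorem 9 to $(\rho',\sigma)$. The resulting limit problem is that of $G_{\rho,\sigma}(\mu)$ with all flags and levels multiplied by $\sqrt{E_{\rho'}/E_\rho}$, so it has the same value. ∎

## VI. Conclusion

We have determined the second-order rate of LOCC conversion from a flagged state to a regular state, when both are entangled and their variances are not both zero. The proof replaces the Schmidt rank by an additive observable. Under these assumptions, lossless conversion conserves the variance of this observable per unit of entanglement and cannot increase its quantum Fisher information per unit of entanglement.

Three cases remain open. The first consists of targets with $E_C<E_F$. The second consists of rank-deficient targets that are not regular. For them, $K_{\psi_k}\psi_k$ can leave the support of the state, and the proof of Theorem 8 does not apply. The third consists of initial states with irreversible entanglement. For regular ones with non-zero variance, Theorem 16 gives only an upper bound, and even the first-order rate is unknown in general.

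## Appendix

### A. Proofs: Properties of the Conditional Rayleigh-Normal Distribution

We first record two properties of the laws (3). Write $M(g)=\int g\,dM$.

**Lemma 17.** Let $b\in\mathcal B_\mu$.

1. For every real Borel function $g$, $\int(t-g(u))^2\,db\ge W_2$.
2. If $W_2>0$ and $g$ is a bounded Borel function, then $t\mapsto\int g(u)\,b(du|t)$ agrees almost everywhere with an entire function.

*Proof.* 1) By truncation and translation, assume that $g$ is bounded and $\mu=0$. Since $M(g^2)\ge M(g)^2$, the integral is at least $\|\hat h\Omega-M(g)\Omega\|^2$.

The one-particle components of $\cos(\hat y)\Omega$ and $\sin(\hat y)\Omega$ are real multiples of $y$. Real combinations of these operators, with $y\in\mathcal L$, are weakly dense in the self-adjoint part of $\mathcal M$. So the one-particle component of $M(g)\Omega$ lies in $\mathcal L$. Since $\hat h\Omega=h$, the claim follows.

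2) Since $h\notin\mathcal L$, there is $x\in\mathfrak h$ such that $\operatorname{Im}\langle x,\cdot\rangle$ vanishes on $\mathcal L$ but not at $h$. The operator $M(g)$ commutes with $\hat x$. In the vectors $e^{\pm is\hat h/2}\Omega$, the laws of $\hat x$ are normal with variance $\|x\|^2$, and their means differ by a non-zero multiple of $s$.

Insert the spectral resolution of $\hat x$ and apply the Cauchy–Schwarz inequality. This bounds $|\langle\Omega|M(g)e^{is\hat h}|\Omega\rangle|$ by $\|g\|_\infty$ times the fidelity of these two laws, that is, by $\|g\|_\infty e^{-cs^2}$ for some $c>0$. By Fourier inversion, $\int g(u)\,b(du,dt)$ has an entire density. Divide it by the density of $\mathcal N(\mu,V_2)$. ∎

**Proof of Theorem 2.** Forgetting the flag gives $G\le G_0$. Translating both laws downward shows that $G$ is non-increasing.

In case 1 the flag $U$ is zero, and we take the POVM whose outcome is always zero.

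In case 2, take $a\preceq\nu$ whose level marginal attains $G_0(\mu)$. Since $h\in\mathcal L$, we can measure $t=\mu+\hat h$ within $\mathcal M$ and then draw the flag from $a(du|t)$. This attains $G_0(\mu)$.

In case 3, write $V=V_1=V_2$ and $\lambda_i=1-W_i/V$. We may assume $0<\lambda_1\le\lambda_2$. Under $\nu$, the variable $U/\lambda_1$ is the level plus independent normal noise of variance $V(1-\lambda_1)/\lambda_1$.

Let $y$ be the point of $\mathcal L$ nearest to $h$. The outcome of $\mu+\hat y/\lambda_2$ is the target level plus independent normal noise of variance $V(1-\lambda_2)/\lambda_2$, which is no larger. Adding noise and rescaling gives $b\in\mathcal B_\mu$ with $b(du|t)=\nu(du|t)$. For $\mu\ge0$, the pair $(\nu,b)$ attains $G_0(\mu)$. For $\mu<0$, monotonicity gives $G(\mu)=1$.

Now suppose that none of the three cases holds, so that $V_1>W_1$ and $W_2>0$. Suppose also that a pair $(a,b)$ attains $G_0(\mu)$ for some $\mu$ in the stated range. By strict concavity of the square root, the level marginal of $a$ is the maximizer described after (4). Equality in the monotonicity of fidelity gives

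$$
a(du|t)=b(du|t)\quad\text{for almost every }t. \tag{15}
$$

The level distribution functions of $a$ and $\nu$ agree on an open half-line $I$. A kernel that lowers $\nu$ to $a$ therefore moves no mass across any point of $I$. Hence $a=\nu$ on $\bar{\mathbb R}\times I$.

We have $\nu(du|t)=\mathcal N(\lambda t,\lambda(1-\lambda)V_1)$ with $\lambda=1-W_1/V_1>0$. Apply part 2 of Lemma 17 to $g(u)=e^{i\theta u}$, set to zero at $\pm\infty$. The equality $b(du|t)=\nu(du|t)$ then extends from $I$ to almost every real $t$.

The laws $a$ and $\nu$ have the same flag marginal. By (15) and a comparison of characteristic functions, they also have the same level marginal. By the description of the maximizer, this forces $V_1=V_2$.

Under $b$, the level now has variance $V_1$ and the flag has conditional law $\nu(du|t)$. So $t-u$ has variance $W_1$. Part 1 of Lemma 17 gives $W_1\ge W_2$. This is case 3, a contradiction. ∎

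**Proof of Proposition 3.** If $V_1=0$, the claim follows from (4) and case 1 of Theorem 2. Let $V_1>0$.

Write $G_{\nu'}$ for the value obtained when $\nu$ is replaced by another law $\nu'$ of $(U,T)$. It is concave in $\nu'$. Markov kernels contract the Hellinger distance, so

$$
|G_{\nu'}(\mu)-G_\nu(\mu)|\le\|\sqrt{\nu'}-\sqrt\nu\|_2 . \tag{16}
$$

Let $T'\sim\mathcal N(\mu,V_2)$ be independent of $(U,T)$. The law of $(U,T')$ belongs to $\mathcal B_\mu$. Lowering $T$ to $\min(T,T')$ gives

$$
G_{\nu'}(\mu)\ge1-\Pr(T<T'). \tag{17}
$$

Hence $G(\mu)\to1$ as $\mu\to-\infty$. Also $G\le G_0\to0$ as $\mu\to\infty$.

Let $X=U$ if $V_1>W_1$, and let $X=T$ otherwise. Rescale so that $X$ has variance one. Let $\nu[p]$ be the law of $(U,T)$ when $X$ is given the law $p$, and put $p_\delta=\mathcal N(\delta,1)$. Translation gives $G(\mu-\delta)=G_{\nu[p_\delta]}(\mu)$, so (16) proves continuity.

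It remains to show that $G(\mu-\delta)>G(\mu)$ whenever $\delta>0$ and $G(\mu)<1$. Write $p_\delta=(1-\epsilon)p'+\epsilon p''$, where $\epsilon p''$ is half of the restriction of $p_\delta$ to $(\ell,\infty)$. For large $\ell$, (17) gives $G_{\nu[p'']}(\mu)>G(\mu)$.

For large $\ell$ and $s\ge\ell$, we also have $\frac12(1-\Phi(s-\delta))\ge1-\Phi(s)$. Thus the distribution function of $p'$ is at most $\Phi$ on $[\ell,\infty)$. The same holds below $\ell$, because $\Phi(s-\delta)/\Phi(s)$ is increasing.

The increasing bijection that maps $p'$ to $p_0$ therefore moves every point downward. Use it to lower the level and, when $X=U$, to relabel the flag. This gives $G_{\nu[p']}(\mu)\ge G(\mu)$, and concavity finishes the proof. ∎

### B. Proof of Proposition 7: Classes of Regular States

1) The state $\sigma^{\otimes m}$ is an interior point of its state space, and $E_F$ is convex. So there is a Hermitian $H_m$ with $E_F(\zeta)\ge\operatorname{tr}\zeta H_m$ for all states $\zeta$, with equality at $\sigma^{\otimes m}$. Put $H=H_1$, and take an optimal decomposition $\{q_k,\psi_k\}$ of $\sigma$.

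The hypothesis gives $E_F(\sigma^{\otimes m})=mE_F(\sigma)$. Hence the product vectors $\psi_{\mathbf k}$ form an optimal decomposition of $\sigma^{\otimes m}$. Lemma 6, applied to $H_m$ and to $H$, gives

$$
H_m\psi_{\mathbf k}=K_{\psi_{\mathbf k}}\psi_{\mathbf k}=H^{(m)}\psi_{\mathbf k}.
$$

These vectors span the whole space. Thus $H_m=H^{(m)}$, which proves (6).

2) On a maximally correlated subspace, (6) for one copy implies (6) for all $m$. This is the additivity known from [WY16]. Indeed, $S(\psi)$ is the Shannon entropy of the outcome of measuring all copies in the basis $|ii\rangle$. This entropy is at least the sum over $j$ of the entropy of the $j$-th outcome given all the others. Given those other outcomes, the $j$-th copy is in a pure state of $\mathcal T$. The $j$-th term is therefore at least $\langle\psi|H_j|\psi\rangle$.

If $(c_{ij})$ is invertible, $\sigma$ is an interior point of the set of states on $\mathcal T$. A supporting operator of $E_F$ at $\sigma$ gives the one-copy inequality.

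3) Let $\mathcal T_x$ be spanned by the products $|ii\rangle$ in a Schmidt decomposition of $\psi_x$, and let $P_x>0$ be its squared Schmidt coefficients. Put $\mathcal T=\bigoplus_x\mathcal T_x$ and

$$
H=\bigoplus_x\Big(K_{\psi_x}-\lambda\big(1-|\psi_x\rangle\langle\psi_x|\big)\Big)\Big|_{\mathcal T_x},\qquad\lambda=\frac4{\min_{x,i}P_x(i)} .
$$

Let $\varphi\in\mathcal T_x$ be a unit vector with squared amplitudes $Q$. Then

$$
\langle\varphi|K_{\psi_x}|\varphi\rangle-S(\varphi)=\sum_iQ(i)\ln\frac{Q(i)}{P_x(i)}\le\frac{\|Q-P_x\|_1^2}{\min_iP_x(i)}\le\lambda\big(1-|\langle\psi_x|\varphi\rangle|^2\big).
$$

So the one-copy inequality holds on each $\mathcal T_x$. It holds on $\mathcal T$ by concavity of the Shannon entropy, and for all $m$ by part 2. Finally, $\operatorname{tr}\rho H=\sum_xp_xS(\psi_x)$, which is therefore $E_F(\rho)$. ∎

### C. Proofs of Lemmas: Limits of Tail Probabilities and Measurements

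**Proof of Lemma 10.** Put $P(i)=s_i(\psi_{\mathbf x})^2$. The variable $-\ln P(i)$ is a sum of $n$ independent bounded variables. Its mean is $S(\psi_{\mathbf x})$, and for typical $\mathbf x$ its variance is $nW_\rho+o(n)$. The central limit theorem applies uniformly.

We always have $iP(i)\le1$. The probability that $iP(i)\le e^{-n^{1/4}}$ is at most $e^{-n^{1/4}}\sum_i1/i=O(ne^{-n^{1/4}})$. So we may replace $-\ln P(i)$ by $\ln i$. The last claim follows from the central limit theorem for $u(\mathbf x)$. ∎

**Proof of Lemma 11.** Let $M_n$ be the POVMs along a subsequence on which the joint laws converge, and fix a free ultrafilter on that subsequence.

Associate with each vector $\prod_je^{i\hat x_j}\Omega$ the vector $\prod_je^{iX_j^{(m)}/\sqrt m}\Psi^{\otimes m}$. The former vectors are total in the Fock space, and by (11) the Gram matrices converge. For $g\in C(\bar{\mathbb R})$, the limits of the matrix elements of $M_n(g)$ therefore define a bounded operator $M(g)$. The map $g\mapsto M(g)$ is positive and unital. Each $M(g)$ commutes with $e^{i\hat x}$ whenever $x=X\Psi$ with $X$ a centered Hermitian operator on $AB$.

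Araki's duality theorem [Ara63] states that the commutant of the Weyl operators of a closed real subspace is generated by the Weyl operators of its symplectic complement. Here that complement is $\mathcal L$.

To see this, regard vectors as matrices from $R$ to $AB$, so that $\Psi$ is injective. For $\xi\perp\Psi$, the condition $\operatorname{Im}\langle X\Psi,\xi\rangle=0$ for all such $X$ says that $\xi\Psi^*$ is Hermitian. This is equivalent to $\xi=\Psi Y$ with $Y$ Hermitian.

Thus $M$ defines a POVM in $\mathcal M$. By its construction and (10),

$$
\langle\Psi^{\otimes m}|M_n(g)e^{isT_n}|\Psi^{\otimes m}\rangle\to\langle\Omega|M(g)e^{is(\mu+\hat h)}|\Omega\rangle .
$$

The laws of $T_n$ are tight, so the limit law is (3). ∎

**Proof of Lemma 12.** The first claim follows from (11) by convergence of characteristic functions. The only possible atom of the limit law is $\mu$.

For the second claim, it suffices by linearity to take $C=e^{i\hat y}$ with $y=Y\Psi$. Embed $R$ by the isometry $\sum_k|k\rangle\langle e_k|$, and write

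$$
\Psi_m=e^{iY/\sqrt m}\Psi=\sum_k\sqrt{q_{k,m}}\;\psi_{k,m}\otimes|k\rangle,\qquad K=\sum_kK_{\psi_{k,m}}\otimes|k\rangle\langle k| .
$$

Here $\psi_{k,m}$ is a unit vector of $\mathcal T$, and $\psi_{k,m}-\psi_k=O(m^{-1/2})$. We have three estimates.

- The map $\psi\mapsto K_\psi\psi$ is continuous, so (7) gives $\|(K-H)\Psi_m\|\to0$.
- The $C^1$ function $D$ has its minimum value zero at each $\psi_k$, so $\langle\Psi_m|K-H|\Psi_m\rangle=\sum_kq_{k,m}D(\psi_{k,m})=o(m^{-1/2})$.
- The function $\lambda|\ln\lambda|^6$ is bounded on $(0,1]$, so $\|K^3\Psi_m\|$ is bounded.

Taylor expansion now gives, locally uniformly in $s$,

$$
\big\langle e^{isH/\sqrt m}\Psi_m,\ e^{isK/\sqrt m}\Psi_m\big\rangle=1+o(1/m).
$$

Put $T_n'=(K^{(m)}-nE_\rho)/\sqrt n$. Taking the $m$-th power shows that $\|(e^{isT_n'}-e^{isT_n})\Psi_m^{\otimes m}\|\to0$ for each $s$.

In particular, both observables have the limit law $\mathcal N(\mu,V_2)$. By Fourier inversion, the same convergence holds with any Schwartz function in place of the exponential. The limit law has no atom at the endpoints of $I$, so it also holds for $\mathbf 1_I$.

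Let $\eta_{\mathbf k}=\langle\mathbf k|\mathbf 1_I(T_n')|\Psi_m^{\otimes m}\rangle$. Up to a scalar, this vector consists of Schmidt terms of $\bigotimes_j\psi_{k_j,m}$ whose squared coefficients are at least $e^{-nE_\rho-t\sqrt n}$. There are at most $e^{nE_\rho+t\sqrt n}$ such terms. ∎
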